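# Bounded Safety Staffing through Optimal Fidelity Selection in Teams of Human Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fidelity selection for a large team of human operators sharing a Poisson stream of tasks with rate $\lambda$. Each operator has a continuous cognitive state that rises with work and falls at a constant rate during rest. Service times are bounded and random, and normal and high fidelity have the same smooth performance peak in the cognitive state. The number of operators per unit of arrival rate lies strictly between what the two fidelity levels require. Under regularity assumptions, and when skipping tasks is unprofitable, we prove that the optimal long-run reward, net of waiting penalties, stays within a constant of its fluid upper bound as $\lambda\to\infty$. Consequently, a bounded number of spare operators suffices to meet an intermediate quality target with vanishing delay. Servers without a cognitive state lose an amount of order at least $\sqrt\lambda$. Under a nonresonance condition, we determine the constant exactly, with a lower bound over all nonanticipating policies. The number of spare operators is the curvature of the performance peak times the value of a minimum-variance control problem. The dead time and the right-half-plane zeros of the response to a fidelity change appear explicitly in this value.

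## 1 Introduction

Human operators screen baggage, inspect images and supervise robots. A decision support system for such work must choose how carefully each task is done and when each operator rests. Its designer must also decide how many operators to employ. Classical queueing theory adds a safety margin of order $\sqrt\lambda$ to the average workload [4, 5]. Fatigue lowers capacity, so one might expect human servers to need an even larger margin.

Gupta and Srivastava [1] formulated fidelity selection for one operator whose performance is unimodal in her cognitive state. They gave sufficient conditions for queue-length thresholds to be optimal, and named teams of operators as a direction for future work. We study a team with homogeneous tasks and a continuous cognitive state. We find that the safety margin need not grow with the team at all.

Two effects combine. First, resting operators form a reserve. A surplus of $\sqrt\lambda$ tasks can be absorbed by shortening all rests by order $\lambda^{-1/2}$. Near a smooth performance peak this costs order $1/\lambda$ per task, and hence order one per unit time. Second, fidelity selection keeps the surplus at order $\sqrt\lambda$. It has no first-order cost, because tasks downgraded now can be offset by tasks upgraded later. However, a fidelity decision affects availability only after the operator has finished and recovered. The remaining loss is therefore set by a control problem with delay.

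We make three contributions, under assumptions (A1)–(A3) of Section 3 and for teams that must use both fidelity levels in positive proportions:

1. We prove that the optimal reward is within a constant of the fluid bound.
2. Under a further condition (A4), we identify this constant, and hence the smallest adequate team up to an $o(1)$ term before rounding.
3. We construct policies that attain this constant while almost no task waits.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 works out an example. Section 5 states the results and the policy, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Related Work

Savla and Frazzoli [2] introduced a queue whose server has a continuous utilization state, and found a maximally stabilizing threshold policy. The load of a task defined below is a random version of their one-task cycle time. Lin, La and Martins [3] proved a related result for a finite-state server. These works and [1] concern one server. In contrast, we study the second-order cost of randomness in a large team.

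Square-root staffing for many servers is developed in [4, 5]. Sun and Whitt [6] create work breaks from available idleness, and Zhong, Ward and Puha [7] optimize idling at the fluid scale. Fuentes-Quezada and Pender [8] derive square-root rules for rechargeable servers. The idea of using recovering servers as a reserve appears in the work of Varma, Castro and Maguluri [9] on electric vehicles. In their spatial model, the extra fleet remains of order at least $\sqrt\lambda$. Atar, Mandelbaum and Shaikhet [10] use routing freedom to keep the queues of certain critically loaded networks empty over finite horizons. We are not aware of an earlier bounded staffing margin for servers that tire, or of an exact formula for one.

Our use of the renewal function is close to that of Reed [11]. The auxiliary control problem is a version of minimum-variance control [12], and its solution by all-pass factorization is classical [13]. The expression $d+2\sum\operatorname{Re}(1/z)$ below is a known limit on tracking accuracy [14]. What is new is that this linear problem gives the limiting optimal loss of the queueing system, over all policies.

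## 3 Background and Problem Formulation

### 3.1 Problem Setup

A team of $n$ operators shares a first-come-first-served queue. Tasks arrive as a Poisson process with rate $\lambda$. As in [1], a task can be serviced with high fidelity ($H$), serviced with normal fidelity ($N$), or skipped ($S$). A policy decides when the next task starts, which idle operator takes it, and which action she uses. Idle operators rest, and service is not preempted.

We depart from [1] by using continuous time and long-run average reward. We also replace its finite cognitive chain by a continuous state with deterministic recovery.

### 3.2 Mathematical Modeling

The model has four components.

(i) *Cognitive state.* Each operator has a state $x\in[x_{\min},x_{\max}]$, where $x_{\min}<0<x_{\max}$. The origin is the optimal cognitive state. While she is idle, $x$ falls at unit rate until it reaches the floor $x_{\min}$.

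(ii) *Service.* A task started in state $x$ with action $a$ lasts $\tau_a(x,\omega)$ and leaves the operator in state $Y_a(x,\omega)$. The marks $\omega$ of different tasks are i.i.d. A skip takes a fixed time $t_s>0$ and leaves the state unchanged.

(iii) *Information.* A policy observes past arrivals and the states of idle operators, and may randomize. It learns $(\tau,Y)$ when a task ends. Until then it knows only that the task has not ended.

(iv) *Reward.* The actions earn $r_H>r_N>r_S=0$. Each waiting task costs $c>0$ per unit time. Let $Q(t)$ be the number of waiting tasks, and let task $j$ start at time $t_j$, in state $x_j$, with action $a_j$. The objective is

$$
J=\liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t_j\le T}r_{a_j}-c\int_0^TQ(t)\,dt\Big].
$$

Its supremum over policies is $J^*$.

The *load* of a task is $D_a(x,\omega)=\tau_a(x,\omega)+Y_a(x,\omega)-x$, the time needed to do it and recover from it. Let $m_a(x)=\mathbb E D_a(x,\omega)$. For $a\in\{H,N\}$, write $\tau_a$, $D_a$ and $m_a$ for the values at $x=0$, and let $F_a$ be the law of $D_a$. We make the following assumptions.

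**(A1)** *Work is tiring.* All durations lie in an interval $[\tau_{\min},\tau_{\max}]$ with $\tau_{\min}>0$, and $Y_a(x,\omega)\ge x$. For some $\delta>0$, we have $Y_a(x,\omega)\ge x+2\delta$ whenever $a\in\{H,N\}$ and $x\le\delta$.

**(A2)** *There is a common smooth peak.* For $a\in\{H,N\}$, the law $F_a$ has a density of bounded variation, and

$$
|\tau_a(x,\omega)-\tau_a(0,\omega)|+|D_a(x,\omega)-D_a(0,\omega)|\le Cx^2 .
$$

Moreover, $m_a(x)=m_a+\kappa_ax^2+o(x^2)$ with $\kappa_a>0$, and $m_a(x)-m_a\ge x^2/C$ for all $x$.

**(A3)** *High fidelity costs capacity, and skipping is unprofitable.* We have $m_H>m_N$. With $\nu=(r_H-r_N)/(m_H-m_N)$ and $m_S:=m_N-r_N/\nu$, we have $t_s>m_S$.

Here and below, $C$ denotes constants independent of $\lambda$. The quadratic bound in (A2) is natural when the state rises at a constant rate during service and service times are smooth in $x$ with a minimum at $0$. This is the continuous counterpart of the constant-rate dynamics used in [1].

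Fix $p\in(0,1)$ and put $p_H=p$, $p_N=1-p$. We let $\lambda\to\infty$ with

$$
n=m\lambda+O(1),\qquad m=p_Hm_H+p_Nm_N .
$$

Thus the team has enough capacity to service a fraction $p$ of the tasks with high fidelity.

Let $v^i(t)$ be $t$ plus the state of operator $i$ if she is idle. If she is busy, let it be the completion time of her task plus her state at completion. Apart from the floor, this is the time at which she passes through state $0$ if given no further work. It jumps by the load $D_j$ when she starts task $j$. It grows at unit rate while she is idle at the floor, and is constant otherwise. We call $v_j=t_j+x_j$ the *slot* used by task $j$.

Let $I(t)$ count the operators idle at the floor. The *waste* is

$$
\Lambda(T)=\sum_{t_j\le T}\big(m_{a_j}(x_j)-m_{a_j}\big)+\int_0^TI(t)\,dt .
$$

All its terms are nonnegative, and a skip contributes $t_s-m_S>0$. Since $|v^i(T)-T|\le C$,

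$$
\mathbb E\sum_{t_j\le T}m_{a_j}=nT-\mathbb E\Lambda(T)+O(n). \tag{1}
$$

Write $\bar\Lambda=\limsup_T\mathbb E\Lambda(T)/T$ and $\bar Q=\limsup_T T^{-1}\mathbb E\int_0^TQ\,dt$. If $\bar Q=\infty$, then $J=-\infty$. Otherwise $\mathbb EQ(T)=o(T)$, because $\mathbb EQ$ grows at rate at most $\lambda$. All three actions satisfy $r_a=r_N+\nu(m_a-m_N)$, so (1) gives

$$
J=J_{\rm fl}-\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\nu\Lambda(T)+c\int_0^TQ\,dt\Big],\qquad J_{\rm fl}=\lambda r_N+\nu(n-\lambda m_N). \tag{2}
$$

We call $J_{\rm fl}$ the fluid bound.

### 3.3 A Minimum-Variance Problem

Let $U(r)=\sum_{l\ge0}F^{*l}([0,r])$ be the renewal function of $F=p_HF_H+p_NF_N$, with $U(r)=0$ for $r<0$. Put $U_a(r)=\mathbb EU(r-D_a)$ and

$$
g_0(r)=\mathbf 1\{r\ge0\},\qquad g_a(r;D)=U_a(r)-U(r-D),\qquad h=(U_N-U_H)' .
$$

These functions describe the excess of arrivals over slots at lag $r$ after an event. The effect of one arrival is $g_0$. The effect of the randomness in one load is $g_a$. The mean effect of upgrading one task from $N$ to $H$ is $\int_0^rh$.

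Let $\mathcal G_r$ be the information about a task of age $r$. It reveals $(\tau_a,D_a)$ if $\tau_a\le r$, and otherwise only that $\tau_a>r$. It is trivial for $r<0$. For $a\in\{0,H,N\}$, define

$$
V_a=\inf_\gamma\ \mathbb E\int_0^\infty\big(g_a+h*\gamma\big)(r)^2\,dr . \tag{3}
$$

The infimum is over bounded *responses* $\gamma$ that vanish for $r<0$. They are deterministic for $a=0$ and adapted to $(\mathcal G_r)$ otherwise. The value $\gamma(r)$ is the net number of upgrades made in response to the event by lag $r$. Finally, let

$$
V=V_0+p_HV_H+p_NV_N,\qquad \kappa=\Big(\frac{p_H}{\kappa_H}+\frac{p_N}{\kappa_N}\Big)^{-1},\qquad s^*=\kappa V .
$$

## 4 Numerical Illustration

Let $x\in[-1,9]$ and let $\omega$ be uniform on $[1,2]$. Take

$$
\tau_N(x,\omega)=\omega+x^2/2,\qquad \tau_H=\tau_N+1,\qquad Y_a=\min\{x+\tau_a,\,9\}.
$$

For $x\le2.5$ the cap is not reached, so $m_a(x)=m_a+x^2$ with $m_N=3$ and $m_H=5$. For larger $x$, the mean service time alone exceeds $m_a+0.6$. Thus (A1) and (A2) hold with $\kappa_H=\kappa_N=1$. Take any rewards that satisfy (A3).

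The Laplace transforms satisfy $\hat F_N(s)-\hat F_H(s)=e^{-2s}(1-e^{-2s})^2/(2s)$, which has no zero with $\operatorname{Re}s>0$. Lemma 2 below gives $V_0=2$ and

$$
V_a=\int_0^\infty\mathbb E\operatorname{Var}\big(\mathbf 1\{D_a\le r+2\}\mid\mathcal G_r\big)\,dr .
$$

Hence $V_H=0$ and

$$
V_N=\int_0^1\frac r2\Big(1-\frac r2\Big)dr+\int_1^2\frac{2-r}{4}\,dr=\frac7{24}.
$$

For $p=1/2$ we get $m=4$ and $s^*=2+7/48$. By Corollary 1 below, for every sufficiently large integer $\lambda$ the smallest adequate team has exactly $4\lambda+3$ operators.

## 5 Optimal Reward and Staffing

The exact constant requires one further condition.

**(A4)** Either $\kappa_H=\kappa_N$, or $\hat F_H(\mathrm i\xi)\ne\hat F_N(\mathrm i\xi)$ for every real $\xi\ne0$.

The second alternative is a nonresonance condition. It excludes periodic variations of the fidelity mix that have no effect on the flow of slots.

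**Theorem 1 (*Optimal reward*).** *Assume (A1)–(A3), fix $p\in(0,1)$, and let $n=m\lambda+O(1)$. Then $0<V<\infty$ and*

$$
\nu\min\{\kappa_H,\kappa_N\}\,V\ \le\ \liminf_{\lambda\to\infty}(J_{\rm fl}-J^*)\ \le\ \limsup_{\lambda\to\infty}(J_{\rm fl}-J^*)\ \le\ \nu s^* .
$$

*The last bound is achieved by policies that never skip and, for large $\lambda$, delay at most a fraction $\lambda^{-5}$ of the tasks. If (A4) also holds, then*

$$
J^*=J_{\rm fl}-\nu s^*+o(1).
$$

**Corollary 1 (*Bounded safety staffing*).** *Assume (A1)–(A3), and fix $p\in(0,1)$ and $q>0$. Let $n_\lambda$ be the smallest team for which some policy never skips, services a long-run fraction at least $p$ with high fidelity, and has $\bar Q\le q$. Then $n_\lambda\le\lceil m\lambda+s^*+o(1)\rceil$. If (A4) also holds, then $n_\lambda\ge m\lambda+s^*-o(1)$.*

**Remark 1.** Fidelity selection alone does not give a bounded loss. Consider servers with no cognitive state and no skipping, whose service times lie in $[\tau_{\min},\tau_{\max}]$ and depend only on the fidelity level. Then (2) holds with $m_a$ the mean service time and $\Lambda$ the total idle time. The number of tasks present at time $t$ is the number of arrivals in $(t-\tau_{\min},t]$ plus a variable independent of those arrivals. Its mean distance from $n$ is therefore at least $\sqrt\lambda/C$. This distance is at most the number of waiting tasks plus the number of idle servers, so $J_{\rm fl}-J^*\ge\sqrt\lambda/C$.

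The proof of Theorem 1 uses four lemmas. Let $A(u)$ count the initial queue and the arrivals up to time $u$. Let $K(u)=\#\{j:v_j\le u\}$, and call $b=A-K$ the *backlog*. Put $\bar U=p_HU_H+p_NU_N$ and $\bar h=(m_H-m_N)/m$.

**Lemma 1 (*Backlog identities*).** *Assume (A1)–(A3). Under any policy, for almost every $u\ge0$,*

$$
b(u)=Q(u)+\sum_j\big(\mathbf 1\{t_j\le u\}-\mathbf 1\{v_j\le u\}\big), \tag{4}
$$

$$
b(u)=A(u)-\sum_iU(u-v^i(0))+\sum_j\big[\bar U(u-v_j)-U(u-v_j-D_j)\big]+E(u), \tag{5}
$$

*where $E(u)=-\int_0^\infty I(t)\,d_tU(u-t-x_{\min})$. If $I\equiv0$, the identities hold for all $u\ge0$. For $a_j\in\{H,N\}$, the $j$-th summand in (5) equals*

$$
g_{a_j}(u-v_j;D_j)+\big(\mathbf 1\{a_j=H\}-p\big)(U_N-U_H)(u-v_j). \tag{6}
$$

*The functions $U_a$ are Lipschitz. The function $h$ is bounded, vanishes below $\tau_{\min}$, decays exponentially, has integral $\bar h$, and has variation $O(\ell)$ on $[0,\ell]$ as $\ell\to\infty$.*

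*Proof.* See Appendix A. ∎

Let $d\ge\tau_{\min}$ be the left endpoint of the support of $F_N-F_H$. Let $z$ range, with multiplicity, over the zeros of $\hat F_N-\hat F_H$ in the open right half-plane. Let $\theta_L$ be the real signed measure with Laplace transform

$$
\Theta_L(s)=e^{-ds}\prod_{|z|\le L}\frac{1-s/z}{1+s/\bar z}.
$$

It is finite and has an exponential tail. For a function $f$ and a measure $\theta$, write $f^\theta(r)=\int f(r+u)\,\theta(du)$. Define

$$
V_0(\theta)=\int_0^\infty\theta([u,\infty))^2\,du,\qquad V_a(\theta)=\int_{\mathbb R}\mathbb E\operatorname{Var}\big(U^\theta(r-D_a)\mid\mathcal G_r\big)\,dr\quad(a=H,N).
$$

Fix a smooth function $\chi$ equal to $0$ up to $\tau_{\max}+1$ and to $1$ from $\tau_{\max}+2$ on. Call the responses *regular* if

$$
\gamma_0=-\frac{\chi}{\bar h}+c_0,\qquad \gamma_a(r;\tau,D)=-\frac{D-m_a}{m\bar h}\,\chi(r)+\sum_l y_l(\tau,D)\,c_l(r). \tag{7}
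$$

Here $c_0\in C_c^\infty(0,\infty)$, and the sum is finite and may depend on $a$. For some $r_l>0$, we require that $c_l\in C_c^\infty(r_l,\infty)$ and that $y_l$ is Lipschitz and constant on $\{\tau\ge r_l\}$, with $\mathbb Ey_l(\tau_a,D_a)=0$.

**Lemma 2 (*Minimum variance*).** *Assume (A1)–(A3). For $a\in\{0,H,N\}$, the infimum in (3) is finite and is approached by regular responses. Moreover,*

$$
V_a=\lim_{L\to\infty}V_a(\theta_L),\qquad V_0=d+2\sum_z\operatorname{Re}\frac1z .
$$

*Also, $V_a(\theta_L*\psi)\to V_a(\theta_L)$ as the support of a smooth probability density $\psi$ on $(-\infty,0]$ shrinks to $0$.*

*Proof.* See Appendix B. ∎

In the next lemma, put $\kappa'=\kappa$ if (A4) holds and $\kappa'=\min\{\kappa_H,\kappa_N\}$ otherwise.

**Lemma 3 (*Unavoidable waste*).** *In the setting of Theorem 1, any policies with $\bar Q=o(\sqrt\lambda)$ satisfy $\liminf_\lambda\bar\Lambda\ge\kappa'V$.*

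*Proof.* See Appendix C. ∎

We now describe the policy. Fix regular responses and put $\varepsilon=\lambda^{-0.49}$. The policy repeats the following episode. Steps 2 and 3 run concurrently, and Steps 1 and 4 serve only to protect against rare events.

1. *Preparation.* Let the basic rule be that every idle operator with state at most $0$ starts a task with normal fidelity. Bring $Q$ to $\lceil\lambda^2\rceil$, by pausing if it is smaller and by the basic rule if it is larger. Then apply the basic rule for a fixed time, long enough for every operator to have started a task at state exactly $0$. Such a time exists by (A1). Call the end of this period time $0$.

2. *Fidelity labels.* When an idle operator's state falls to $\varepsilon$, her slot $v$ is known and she receives a label. Operators already below $\varepsilon$ at time $0$ are labeled at once, in order of their slots. Let $K_a$ count the slots with label $a$. The label is $H$ exactly when $K_H(v-)<pK(v)+\Gamma(v-\varepsilon)$. Here $\Gamma(t)=0$ for $t\le0$, and otherwise
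$$
\Gamma(t)=\rho(t)+\int_0^t\gamma_0(t-u)\,d\big(A(u)-\lambda u\big)+\sum_j\gamma_{a_j}(t-v_j;\tau_j,D_j).
$$
The sum is over tasks started after time $0$. The ramp $\rho$ removes the initial backlog:
$$
\rho(t)=-\frac{b_0}{\bar h}\min\Big\{1,\frac{(t-\tau_{\max})^+}{\lambda^2}\Big\}+\frac{(n-m\lambda)t}{m\bar h},\qquad b_0=Q(0)+\sum_i\Big(\frac{v^i(0)}m-c_U\Big),
$$
where $c_U=\lim_{r\to\infty}(U(r)-r/m)$.

3. *Dispatch.* An operator always uses the fidelity on her label. Until $Q$ first falls to $\lambda^{0.505}$, each operator starts a task when her state reaches $0$. From then on, tasks are dispatched immediately, one at a time. Let $X_a$ be the lowest state among unassigned operators with label $a$, or $\varepsilon$ if there are none. A task goes to that operator for the label that minimizes $\kappa_aX_a$.

4. *Termination.* The episode ends at time $\lambda^{10}$. It ends earlier if $Q\ge3\lambda^2$, or if $|X_a|\ge\varepsilon$ for some $a$ during immediate dispatch.

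For large $\lambda$ this policy is nonanticipating. The quantity $b_0$ is known by time $\tau_{\max}$. A term $y_l$ is needed only when its task has age above $r_l$, and then either the task has ended or $y_l$ takes its constant value.

**Lemma 4 (*Achievable waste*).** *In the setting of Theorem 1, for each $\eta>0$ there are regular responses for which this policy has $\limsup_\lambda\bar\Lambda\le\kappa V+\eta$. Both $\bar Q$ and the long-run fraction of delayed tasks are $O(\lambda^{-6})$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Lemma 2 gives $0<V<\infty$. Apply Lemma 4 with $\eta$ tending to zero sufficiently slowly. By (2), this gives the upper bound and the delay bound. Policies within $o(1)$ of optimal therefore have $\bar Q=O(1)$. Lemma 3 and (2) then give the lower bounds. ∎

*Proof of Corollary 1.* Suppose that a policy never skips and has $\bar Q<\infty$. By (1), its lower long-run fraction of high-fidelity tasks is at least $p$ exactly when $\bar\Lambda\le n-m\lambda$. Lemma 4 now gives the upper bound. It also shows that $n_\lambda-m\lambda$, which is nonnegative, is bounded. Lemma 3 then applies and gives the lower bound. ∎

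## 6 Conclusions and Future Directions

For operators with deterministic recovery and a common smooth performance peak, rest and fidelity selection together remove the growth of the safety margin. Under (A4), the remaining margin is $\kappa V$ operators. A flatter peak reduces it. The dead time of the fidelity response and its right-half-plane zeros enter through $V_0=d+2\sum\operatorname{Re}(1/z)$.

The results are asymptotic and assume known service laws. They do not cover the endpoint targets $p\in\{0,1\}$, random recovery as in the finite chain of [1], or load distributions that vary to first order at the peak. These cases, heterogeneous tasks, and bounds for teams of moderate size are natural next steps.

## A Proof of Lemma 1 [*Backlog identities*]

Identity (4) holds because $A-Q$ counts the tasks started. For (5), fix $u$ and consider

$$
\sum_iU(u-v^i(t))+\#\{j:t_j\le t,\ v_j\le u\}.
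$$

For large $t$ this equals $K(u)$. The renewal equation reads $U(r)=\mathbf 1\{r\ge0\}+\bar U(r)$. Hence the start of task $j$ changes the expression by $U(u-v_j-D_j)-\bar U(u-v_j)$. Its only other changes come from operators at the floor, and they total $-E(u)$. This proves (5). Formula (6) follows from $\bar U-U_a=(\mathbf 1\{a=H\}-p)(U_N-U_H)$.

For a law with compact support and a density, Stone's theorem [15] gives

$$
U(r)=r/m+c_U+O(e^{-\alpha r})\qquad(r\to\infty) \tag{8}
$$

for some $\alpha>0$. In particular, $U$ has bounded increments on unit intervals. The derivative of $U_a$ is the convolution of $dU$ with the density of $F_a$, so it is bounded.

Let $w$ be the density of $F_N-F_H$. Then $h=w*dU=U*dw$. This gives the claims about the support and variation of $h$. Since $\int dw=0$ and $\int y\,dw(y)=-\int w=0$, expansion (8) gives exponential decay. It also gives $(U_N-U_H)(\infty)=\bar h$. ∎

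## B Proof of Lemma 2 [*Minimum variance*]

The Laplace transform of $h$ is $\hat h=(\hat F_N-\hat F_H)/(1-\hat F)$. It belongs to the Hardy space $H^2$ and is analytic across the imaginary axis. Its zeros in the open right half-plane are the points $z$. The support of $h$ starts at $d$, because $h=w*dU$ and $w=h-h*F$. Its inner factor is therefore $\Theta=\lim_L\Theta_L$. The convergence holds pointwise on the imaginary axis, where $|\Theta_L|=1$.

The Beurling–Lax theorem [16] states that the right translates of $h$ span a dense subspace of $\Theta L^2(0,\infty)$. Here $\Theta$ acts as a Fourier multiplier, which is unitary on $L^2(\mathbb R)$.

Fix $a$. Let $\mathcal A$ be the space of square-integrable adapted processes that vanish for $r<0$, taken to be deterministic if $a=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Let $\gamma^\circ$ be the $\chi$-term of (7), and put $f=g_a+h*\gamma^\circ$. By (8), $f$ decays exponentially, so it is square integrable. It has mean zero if $a\ne0$.

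Since $\Theta_L$ divides $\hat h$, the function $h^{\theta_L}$ vanishes for $r<0$. So does $h^{\theta_L*\psi}$, since $\psi$ is supported on $(-\infty,0]$. For either measure $\theta$, and any admissible $\gamma$, the process $(h*\gamma)^\theta$ is therefore adapted and vanishes for $r<0$. It follows that

$$
V_a(\theta)=\|(1-\Pi)f^\theta\|^2 . \tag{9}
$$

It also follows that every admissible $\gamma$ with finite cost satisfies

$$
\|g_a+h*\gamma\|^2=\|(g_a+h*\gamma)^{\theta_L}\|^2\ge V_a(\theta_L).
$$

Continuity of translation in $L^2$, applied in (9), proves the last claim of the lemma. By dominated convergence, $V_a(\theta_L)\to\|(1-\Pi)\Theta^*f\|^2$, which is the squared distance from $f$ to $\Theta\mathcal A$.

It remains to approach this distance. The space $\mathcal A$ is spanned by products $y\,c(\cdot)$, with $y$ measurable with respect to some $\mathcal G_r$ and $c\in L^2(r,\infty)$. Applying the Beurling–Lax theorem to each product shows that $\Theta\mathcal A$ lies in the closure of $h*\mathcal A$. Convolution with $h$ is bounded on $L^2$. We may therefore approximate $y$ by a Lipschitz function that is constant on $\{\tau\ge r'\}$, with $r'$ slightly above $r$, and $c$ by an element of $C_c^\infty(r',\infty)$. For $a\neq0$, centering $y$ does not increase the cost. Thus regular responses approach the distance, and $V_a=\lim_LV_a(\theta_L)$.

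Finally, $V_0(\theta_L)$ is the squared $H^2$ norm of $(1-\Theta_L)/s$. If $P_1$ and $P_2$ are products of factors of $\Theta_L$, the decomposition

$$
\frac{1-P_1P_2}s=\frac{1-P_1}s+P_1\frac{1-P_2}s
$$

is orthogonal. The factor $e^{-ds}$ contributes $d$, and the factor at $z$ contributes $2\operatorname{Re}(1/z)$. ∎

## C Proof of Lemma 3 [*Unavoidable waste*]

Passing to a subsequence, we may assume that $\bar\Lambda\le C$. For a process $Z$, write

$$
\langle Z\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|Z(t)|\,dt .
$$

Write $Z\approx Z'$ if $\langle Z-Z'\rangle\to0$ as $\lambda\to\infty$.

At most $C\lambda$ tasks start in any unit interval. By (A2) and (A3), the sum of $x_j^2$, the number of skips and the time at the floor all have mean rate $O(1)$. The sum of $|x_j|$ therefore has mean rate $O(\sqrt\lambda)$.

**Step 1: the fidelity mix.** The number of starts is $A-Q$. Integration by parts gives, for $\phi\in C_c^\infty$,

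$$
\lambda^{-1}\sum_j\phi(t-t_j)\approx\int\phi . \tag{10}
$$

For $\phi\in L^1$, put $Z_\phi(t)=\lambda^{-1}\sum_j(\mathbf 1\{a_j=H\}-p)\phi(t-t_j)$. Then $\langle Z_\phi\rangle\le C\|\phi\|_1$.

For each operator, the intervals $[v_j,v_j+D_j)$ and her motion at the floor tile the half-line from $v^i(0)$. Hence, for $\phi\in C_c^\infty$,

$$
m\int\phi\approx\lambda^{-1}\sum_j\int_0^{D_j}\phi(t-v_j-y)\,dy .
$$

Replace each summand by its conditional mean at the start of the task. Then replace $v_j$ by $t_j$ and $x_j$ by $0$, and treat skips as normal tasks. These changes cost $O(\lambda^{-1/2})$ in $\langle\cdot\rangle$.

Let $\Delta(y)=F_N([0,y])-F_H([0,y])$. For $y\geq0$, the tail of $F_a$ is the tail of $F$ plus $(\mathbf 1\{a=H\}-p)\Delta$. Using (10), we obtain $Z_{\Delta*\phi}\approx0$.

Since $\int\Delta=m_H-m_N\ne0$, the long-run fraction of high-fidelity tasks tends to $p$. Under the nonresonance condition, the Fourier transform of $\Delta$ never vanishes. Wiener's theorem [17] then says that the translates of $\Delta$ span a dense subspace of $L^1$. In that case $Z_\phi\approx0$ for every $\phi\in L^1$.

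**Step 2: waste bounds the squared backlog.** Fix $\eta\in(0,1)$ and $L$. Fix a smooth probability density $\psi$ with compact support in $(-\infty,0]$.

Call a task *ordinary* if it is not skipped and its waste is at least $(1-\eta)\kappa_{a_j}x_j^2$. By (A2) and (A3), the other tasks have mean rate $O(1)$. Let $\sum'$ denote a sum over ordinary tasks, and let

$$
\Omega_t=\Big\{{\sum_j}'\frac{\psi(t_j-t)}{\kappa_{a_j}}\le\frac{(1+\eta)\lambda}{\kappa'}\Big\},\qquad y(t)=\frac{\mathbf 1_{\Omega_t}}{\sqrt\lambda}{\sum_j}'x_j\psi(t_j-t).
$$

Step 1 and the definition of $\kappa'$ give $\langle\mathbf 1_{\Omega_t^c}\rangle\to0$. By the Cauchy–Schwarz inequality,

$$
\langle y^2\rangle\le\frac{1+\eta}{(1-\eta)\kappa'}\,\bar\Lambda . \tag{11}
$$

By (4), $b^\psi(t)=Q^\psi(t)+\sum_j\int_{t_j}^{v_j}\psi(u-t)\,du$. Each integral equals $x_j\psi(t_j-t)+O(x_j^2)$. The part of $\lambda^{-1/2}\sum'_jx_j\psi(t_j-t)$ outside $\Omega_t$ has $\langle\cdot\rangle$ at most $C\langle\mathbf 1_{\Omega_t^c}\rangle^{1/2}$, again by Cauchy–Schwarz. Since $\bar Q=o(\sqrt\lambda)$, we get $y\approx b^\psi/\sqrt\lambda$.

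Put $\sigma=\theta_L*\psi$. The measure $\theta_L$ is finite with an exponential tail, and $|\Theta_L|=1$ on the imaginary axis. Also, $y$ is bounded for fixed $\lambda$. Plancherel's theorem therefore gives

$$
y^{\theta_L}\approx b^\sigma/\sqrt\lambda,\qquad\langle(y^{\theta_L})^2\rangle\le\langle y^2\rangle . \tag{12}
$$

**Step 3: future decisions do not affect the filtered backlog.** Let $\mathcal F_t$ be the information available to the policy at time $t$. The function $U^\sigma$ is Lipschitz, and it and its derivative decay exponentially at $-\infty$. By Appendix B, $(U_N-U_H)^\sigma$ is Lipschitz and vanishes on $(-\infty,0]$.

Apply $\sigma$ to (5), and consider a serviced task with $t_j>t$. By (6) and (A2), the conditional mean of its summand at its start is

$$
\big(\mathbf 1\{a_j=H\}-p\big)(U_N-U_H)^\sigma(t-v_j)+O\big(x_j^2e^{-\alpha'(t_j-t)}\big)
$$

for some $\alpha'>0$. The first term vanishes unless $v_j<t<t_j$. The absolute value of the whole expression thus has integral $O(x_j^2)$ over $t<t_j$. Likewise, each future skip and each future unit of time at the floor contributes $O(1)$ after integration over $t$. Consequently,

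$$
b^\sigma(t)/\sqrt\lambda\approx\mu(t)+W(t), \tag{13}
$$

where $\mu(t)$ is integrable and $\mathcal F_t$-measurable, and

$$
\sqrt\lambda\,W(t)=\int_t^\infty\sigma([u-t,\infty))\,d\big(A(u)-\lambda u\big)-\sum_j\Big(U^\sigma(t-v_j-D_j)-\mathbb E\big[U^\sigma(t-v_j-D_j)\mid\mathcal F_{t\vee t_j}\big]\Big).
$$

Tasks completed by time $t$ contribute zero to this sum. Given $\mathcal F_t$, the marks of tasks in service are independent, each conditioned on its task not having ended. Reveal them one at a time, and then reveal later arrivals and marks as they occur. This exhibits $\sqrt\lambda\,W(t)$ as the limit of a martingale whose jumps are bounded and decay exponentially. Hence $\mathbb E[W(t)\mid\mathcal F_t]=0$, and $\mathbb EW(t)^4\le C$ by Burkholder's inequality. The variances of the terms add.

The arrivals contribute $V_0(\sigma)$ to $\mathbb EW(t)^2$. Integrated over $t$, a task started in state $x$ with action $a$ contributes $\lambda^{-1}$ times

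$$
\int_{\mathbb R}\mathbb E\operatorname{Var}\big(U^\sigma(r-x-D_a(x,\omega))\mid\mathcal G_r\big)\,dr .
$$

Here $\mathcal G_r$ refers to the duration $\tau_a(x,\omega)$. By (A2) and dominated convergence, this integral tends to $V_a(\sigma)$ as $x\to0$. All but a vanishing fraction of tasks start near $0$, and Step 1 gives the proportions $p_a$. Therefore

$$
\liminf_{T\to\infty}\frac1T\int_0^T\mathbb EW(t)^2\,dt\ \ge\ V_0(\sigma)+\sum_{a=H,N}p_aV_a(\sigma)-o(1). \tag{14}
$$

**Step 4: conclusion.** Let $W_R$ be $W(t)$ clipped to $[-R,R]$, and put $Z=W_R-\mathbb E[W_R\mid\mathcal F_t]$. Then $|Z|\le2R$, $\mathbb E[\mu Z]=0$ and $\mathbb E(W-Z)^2\le C/R^2$.

Use $(y^{\theta_L})^2\ge2y^{\theta_L}Z-Z^2$, together with (12) and (13). In time average, the mean of the right side equals

$$
\mathbb E[2WZ-Z^2]+o(1)=\mathbb EW^2-\mathbb E(W-Z)^2+o(1).
$$

Combine this with (11), (12) and (14). Let $\lambda\to\infty$, then $R\to\infty$ and $\eta\to0$. Finally, shrink $\psi$ and let $L\to\infty$. Lemma 2 gives $\liminf_\lambda\bar\Lambda\ge\kappa'V$. ∎

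## D Proof of Lemma 4 [*Achievable waste*]

Put $f_a=g_a+h*\gamma_a$ for $a\in\{0,H,N\}$. By Lemma 2, we can choose regular responses such that

$$
V_\gamma:=\int f_0^2+\sum_{a=H,N}p_a\,\mathbb E\int f_a(r;\tau_a,D_a)^2\,dr\ \le\ V+\eta/\kappa .
$$

By (7) and (8), each $f_a$ decays exponentially in $r$, uniformly over all possible values of $(\tau,D)$. This exact cancellation prevents errors from accumulating over an episode.

Let $\ell=(\log\lambda)^2$, and let $\zeta$ be the end time of the episode. From time $0$ until $\zeta$, all tasks start with $|x_j|\le\varepsilon$, and no operator is at the floor. By (A1), every slot is labeled at or before the time its operator can be dispatched. In (5), only slots $v_j\le u-\tau_{\min}$ contribute. Thus (5) holds for $u\le\zeta+\varepsilon$, with $K$ counting all labeled slots.

For the analysis, attach the mark $\omega_j$ to a slot just after it is labeled, and index tasks by their slots. Let $(\tau_j^0,D_j^0)$ be the values of the duration and load for this mark at $x=0$. They differ from the actual values by $O(\varepsilon^2)$. Centered functions of $(\tau_j^0,D_j^0)$ form martingale differences. Using only slots labeled before $\zeta$, define

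$$
M(u)=\int_{u-\ell}^uf_0(u-t)\,d\big(A(t)-\lambda t\big)+\sum_{v_j\ge u-\ell}f_{a_j}(u-v_j;\tau_j^0,D_j^0).
$$

**Step 1: a good event.** We use Freedman's inequality [18]. A martingale with jumps bounded by $C$ and predictable quadratic variation at most $w$ exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2w+2Cy))$.

We claim that the following statements hold throughout the episode, outside an event of probability smaller than every power of $1/\lambda$. The bound is uniform over the operators' initial states.

- (a) $Q(0)\le2\lambda^2$, and $|A(u')-A(u)-\lambda(u'-u)|\le\lambda^{0.3}$ whenever $|u'-u|\le4\varepsilon$.
- (b) $|\Gamma'|\le C\ell\sqrt\lambda$. Also, $|M(u)|\le C\ell\sqrt\lambda$ for $u\ge\ell$ on the grid $\varepsilon^2\mathbb Z$.
- (c) For $u\ge\ell$, the sum $\sum_jg_{a_j}(u-v_j;D_j)$ changes by $O(\lambda^{0.3})$ when $u$ moves by at most $4\varepsilon$. Its part with $v_j\ge u-\ell$ changes by $O(\lambda^{0.3})$ when each $D_j$ is replaced by $D_j^0$.

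Statement (a) is a Poisson tail bound. In (b), the martingales have variation $O(\lambda\ell)$, and we take a union bound over the grid. Since $\gamma_a'$ is compactly supported in $r$ and Lipschitz, passing to actual marks and to points off the grid changes $\Gamma'$ by $O(\lambda\varepsilon^2)$.

For (c), slots earlier than $u-\ell$ contribute $o(1)$ to the change, by (8). There are $O(\lambda\ell)$ remaining slots. With the loads $D_j^0$, each increment has conditional variance $O(\varepsilon)$, because $U$ is monotone with bounded increments and $U_a$ is Lipschitz. Freedman's inequality gives the bound on the grid. The sum of $U(u-v_j-D_j)$ lies between the corresponding sums with $D_j^0$ at nearby grid points. The sum of $U_{a_j}(u-v_j)$ is $O(\lambda\ell)$-Lipschitz. These two facts extend the bound to all $u$ and to the actual loads, proving (c).

Steps 2–4 take place on this good event.

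**Step 2: slots and labels are evenly spread.** Put $G=K_H-pK$ and $e(u)=G(u)-\Gamma(u-\varepsilon)$. When $e>1$, each new slot lowers $e$ by $p$. When $e<-1$, each new slot raises it by $1-p$. Every operator produces a slot in every interval of some fixed length. With (b), this gives $|e|\le C\ell\sqrt\lambda$, and hence $|G(u)-G(u-r)|\le C(1+r)\ell\sqrt\lambda$.

The second terms of (6) sum to $(h*G)(u)$. For $0\le\iota\le4\varepsilon$, Lemma 1 gives

$$
(h*G)(u+\iota)-(h*G)(u)=\int\big(h(r+\iota)-h(r)\big)\big(G(u-r)-G(u)\big)\,dr=O(\varepsilon\ell^3\sqrt\lambda).
$$

By (5), (8) and (c), we get $K(u+\iota)-K(u)=\lambda\iota+O(\lambda^{0.3})$ for $u\ge\ell$.

After time $\ell$, therefore, $e$ moves toward zero at a rate of order $\lambda$ whenever $|e|>1$, up to an error $O(\lambda^{0.3})$ on each interval of length $\varepsilon$. Since $\lambda\varepsilon\gg\ell\sqrt\lambda$, we obtain $e=O(\lambda^{0.3})$ from time $2\ell$ on. Consequently,

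$$
K_a(u')-K_a(u)=p_a\lambda(u'-u)+O(\lambda^{0.3})\qquad\text{for }u,u'\ge2\ell,\ |u'-u|\le4\varepsilon . \tag{15}
$$

**Step 3: the backlog.** Let $u\ge3\ell$. By Step 2, $(h*G)(u)=(h*\Gamma)(u)+O(\lambda^{0.3})$. Substitute the definition of $\Gamma$ into (5).

By (8) and the choice of $\rho$, the initial terms, the mean arrival term and $h*\rho$ together give $b_0(1-u/\lambda^2)^++O(1)$. The centered arrivals have kernel $f_0$, and each task has kernel $f_{a_j}$. Events before $u-\ell$ contribute $o(1)$. For later tasks, (c) and the Lipschitz property of $\gamma_a$ let us use $(\tau_j^0,D_j^0)$. Thus

$$
b(u)=b_0(1-u/\lambda^2)^++M(u)+O(\lambda^{0.3}). \tag{16}
$$

By (a) and (15), $b$ changes by $O(\lambda^{0.3})$ over intervals of length $4\varepsilon$. So the bound on $M$ in (b) controls $b$ between grid points as well.

Before immediate dispatch begins, $Q=b$. Since $Q(0)\ge\lambda^2/2$, this phase lasts longer than $3\ell$. By (a) and (16), $Q$ stays below $3\lambda^2$ and the phase ends by time $\lambda^2$. Afterwards $|b|\le3\lambda^{0.505}$, because the first term of (16) is nonincreasing.

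**Step 4: the states at which tasks start.** Operators with the same label are used in order of their slots. So the number of tasks started with label $a$ by time $t$ is $K_a(t+X_a(t))+O(\lambda^{0.3})$. By (15), during immediate dispatch,

$$
b-Q=\lambda(p_HX_H+p_NX_N)+O(\lambda^{0.3}). \tag{17}
$$

Here $Q=0$, except while the initial batch of at most $\lambda^{0.505}$ tasks is being dispatched.

We claim that $\kappa_HX_H-\kappa_NX_N=O(\lambda^{-0.7})$. This holds when immediate dispatch begins, by (15). Each dispatch raises the smaller of the two terms by $O(\lambda^{-0.7})$, so it also holds through the initial batch and whenever the difference changes sign.

While the difference is positive, all tasks go to label $N$, and $X_H$ falls at unit rate. Tasks arrive at rate $\lambda$, whereas slots with label $N$ occur at rate $p_N\lambda$. By (a) and (15), $X_N$ therefore falls by at most $O(\lambda^{-0.7})$ on any such interval of length at most $\varepsilon$. A positive excursion thus has height and duration $O(\lambda^{-0.7})$. Negative excursions are symmetric, which proves the claim.

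Together with (17), the claim gives

$$
X_a=\frac{\kappa}{\kappa_a}\,\frac{b-Q}\lambda+O(\lambda^{-0.7}). \tag{18}
$$

Hence $|X_a|=O(\lambda^{-0.495})<\varepsilon$, up to and including time $\zeta$. On the good event, no early termination can therefore occur, and $\zeta=\lambda^{10}$.

**Step 5: expected waste.** Consider slots after time $\lambda^2+1$. On the good event, $b=O(\ell\sqrt\lambda)$ there, and (18) gives

$$
x_j=\frac\kappa{\kappa_{a_j}}\,\frac{b(v_j)}\lambda+O(\lambda^{-0.7}).
$$

Split time into intervals of length $\varepsilon$, and use (A2) and (15). Since $\sum_ap_a\kappa^2/\kappa_a=\kappa$, the waste from slots in a unit interval is

$$
(1+o(1))\,\frac\kappa\lambda\int M(u)^2\,du+o(1).
$$

The arrival and mark martingales in $M(u)$ are orthogonal. For $a\in\{H,N\}$, the function $r\mapsto\mathbb Ef_a(r;\tau_a,D_a)^2$ is continuous and decays exponentially. The martingale isometry and (15) thus give $\mathbb EM(u)^2\le\lambda(V_\gamma+o(1))$, uniformly in $u$.

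Off the good event, the waste and the queue length during an episode are polynomially bounded, so their expected contribution is negligible. The period from $0$ to $\lambda^2+1$ contributes $O(\lambda^4)$ to the waste, the waiting time and the number of delayed tasks. On the good event, no task waits later in the episode.

**Step 6: long-run averages.** A preparation starts with $\mathbb EQ^2=O(\lambda^4)$. A pause lasts $O(\lambda)$ in mean. Under the basic rule, all tasks start at state $0$ after a bounded time. The nonnegative process $\sum_i(v^i(t)-t)+m_NQ(t)$ then has drift $-(n-\lambda m_N)\le-\lambda/C$ and quadratic variation $O(\lambda)$ per unit time. Dynkin's formula, applied to this process and its square, gives mean duration $O(\lambda)$ and mean total waiting time $O(\lambda^3)$.

Divide time into cycles that begin when a preparation has brought $Q$ to $\lceil\lambda^2\rceil$. Given the past, each cycle contains an episode of mean length $\lambda^{10}(1-o(1))$. Its mean waste is at most $\lambda^{10}(\kappa V_\gamma+o(1))$. Its mean total waiting time and mean number of delayed tasks are $O(\lambda^4)$.

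By optional stopping, the mean number of cycles begun by time $T$ is at most $(1+o(1))(T\lambda^{-10}+1)$. Multiplying by the bounds per cycle and letting $T\to\infty$ proves the lemma. ∎
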